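# A Short Proof of Strong Consistency in the Multi-threshold Accelerated Failure Time Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Jin proposed a two-stage estimator for the accelerated failure time (AFT) model with an unknown number of thresholds. Their main theorem says that, almost surely, it recovers the number of thresholds, locates them consistently and equals the oracle estimator. We give a direct proof, with the same range of penalty levels and only second moments. It needs no analysis of the refining criterion and no limit theory for Kaplan–Meier integrals. Two conditions that hold in the setting of the original proof are missing from the printed assumptions. We state them, and show by examples that neither can be omitted.

## 1. Introduction

Regression coefficients often change when a covariate crosses certain levels. For complete data, Hansen (2000) studied one such threshold and Bai and Perron (2003) studied multiple breaks. Jin, Shi and Wu (2013) detected breaks by applying concave penalties to short segments of the data. For censored data, Pons (2003) and Kosorok and Song (2007) treated a single threshold. Li and Jin (2018), henceforth LJ, allowed an unknown number by combining segmentation with the weighted least squares of Stute (1993). Li, Li and Jin (2018) adapted the method to change planes with uncensored responses.

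The main result of LJ is their Theorem 3.3, and we know of no proof other than theirs. It rests on two further theorems. Their Theorem 3.1 computes the limit of a single-threshold criterion from Stute's strong law. Their Theorem 3.2 constructs the first-stage estimator, using the representation of Stute (1995) in every segment, a Hájek–Rényi strong law and an explicit block matrix inverse.

We replace this route by three observations.

1. The refining stage searches a window of only $O(\sqrt n)$ subjects, so every point of the window is a consistent estimate. No single-threshold theorem is needed.
2. One projection inequality verifies optimality in both stages.
3. One martingale compares the Kaplan–Meier weights with independent weights. The bias within a segment is then bounded by interchanging two censoring times.

The statement needs a repair. Under the printed assumptions alone, the first-stage estimator to which Theorem 3.3 refers need not exist. LJ's proof treats each segment as a sample from the law of its regime and takes segments of length of order $\sqrt n$. We assume weaker forms of these two properties, (A8) and (A9) below, and prove both the existence and all conclusions of Theorem 3.3.

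Section 2 recalls the procedure, Section 3 states the theorems and Section 4 gives the counterexamples. The proofs are in the appendices.

We write $\ell=\log n$, $\sharp I$ for the size of $I$, and $\|\cdot\|$ for the Euclidean or operator norm. The positive constants $c,K$ may change from line to line. "Eventually" means with probability 1 for all large $n$. An *interval* of subjects is a set $\{i\le n:Z_i\in J\}$ with $J$ a real interval. It *covers* a threshold if $J$ contains one.

## 2. Methodology for multiple thresholds under the AFT model

Let $(X_i,Z_i,T_i,C_i)$ be i.i.d., with
$$T_i=X_i^\top\beta_j^*+\varepsilon_i\quad\text{when }a_{j-1}<Z_i\le a_j\quad(\text{regime }j),\qquad j=1,\dots,s+1.$$
Here $a_0=-\infty$, $a_{s+1}=\infty$ and $d_j^*=\beta^*_{j+1}-\beta^*_j\ne0$. The parameters are fixed, and $\theta^*$ stacks $\beta_1^*,d_1^*,\dots,d_s^*$. We observe $X_i$, $Z_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. A subject with $\delta_i=1$ is an *event*.

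For a set $I$ of subjects, put
$$R_I(t)=\sharp\{i\in I:Y_i\ge t\},\qquad \Pi_I(t)=\prod_{h\in I:\ \delta_h=0,\ Y_h<t}\frac{R_I(Y_h)}{R_I(Y_h)-1},\qquad W_i^I=\delta_i\Pi_I(Y_i).$$
By telescoping, $W_i^I$ is $\sharp I$ times the usual Kaplan–Meier weight. Consecutive intervals $I_1,I_2,\dots$ define the loss
$$\frac1{2n}\sum_k\sum_{i\in I_k}W_i^{I_k}\{Y_i-X_i^\top(\theta_1+\dots+\theta_k)\}^2=\frac1{2n}\|\tilde y-\tilde X\theta\|^2.\tag{2.1}$$
When the intervals are understood, we write $W_i$ for the weight of subject $i$.

### 2.1. The splitting stage

Let $\tilde Z_{(1)}<\dots<\tilde Z_{(n^*)}$ be the $Z$-values of the events. As in LJ's Algorithm 1, choose $m$ and set $q=\lfloor n^*/m\rfloor-1$. Put $z_0=-\infty$ and $z_k=\tilde Z_{(n^*-(q+1-k)m)}$ for $1\le k\le q+1$. *Segment* $k$ is $\{i:z_{k-1}<Z_i\le z_k\}$. The first segment has between $m$ and $2m$ events, and the others have $m$.

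On these segments, $\hat\theta$ is a local minimizer of
$$\frac1{2n}\|\tilde y-\tilde X\theta\|^2+\sum_{k\ge2}p_n(\|\theta_k\|).\tag{2.2}$$
Let $\hat{\mathcal A}=\{k:\hat\theta_k\neq0\}$. Let $\hat k_1<\dots<\hat k_{\hat s}$ be the indices $k\ge2$ with $k\in\hat{\mathcal A}$ and $k-1\notin\hat{\mathcal A}$.

### 2.2. The refining stage

The estimate $\hat a_j$ is chosen from $(z_{\hat k_j-2},z_{\hat k_j}]$ by a least squares search. Our results hold for any choice in this range.

### 2.3. Remarks

The final estimate $\hat\theta^*$ minimizes $M(\theta)$. This is the loss (2.1) on the intervals $\hat I_j=\{i:\hat a_{j-1}<Z_i\le\hat a_j\}$, with $\hat a_0=-\infty$ and $\hat a_{\hat s+1}=\infty$, plus a penalty $p_n(|\cdot|)$ on each coordinate. The oracle estimator $\hat\theta^o$ minimizes the same loss, without penalty, over vectors vanishing outside the support of $\theta^*$.

## 3. Asymptotic theory

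Let $Z$ have a continuous distribution function $F_Z$, and put $\tau_j=F_Z(a_j)$. Let $U_j$ and $U_G$ be the upper endpoints of $T$ in regime $j$ and of $C$. Put
$$g(t)=P(C\ge t),\qquad\omega_i=\delta_i/g(T_i).$$
Let $\mathbb X_i$ stack $X_i,X_i1\{Z_i>a_1\},\dots,X_i1\{Z_i>a_s\}$, and let $\Gamma=E\,\mathbb X\mathbb X^\top$ be the limiting Gram matrix. LJ's assumptions are as follows.

- **(A1)** $0<\tau_1<\dots<\tau_s<1$, $ET^2<\infty$, $EXX^\top$ is finite and nonsingular, $E(\varepsilon\mid X)=0$, and $Z$ is independent of $\varepsilon$.
- **(A2)** $C$ is independent of $(X,Z,T)$, and $Y$ has a continuous law in each regime.
- **(A3)** For each $j$, either $U_j<U_G$ or $U_j=U_G=\infty$.
- **(A4)** $m\to\infty$ and $m=O((n^*)^r)$ for some $0<r\le1/2$.
- **(A5)** $p_n$ is concave on $[0,\infty)$ and constant beyond $\gamma\lambda_n$, with $p_n(0)=0$ and $p_n'(0+)=\lambda_n$. Also $\lambda_n\to0$ and $\lambda_n\sqrt n/\ell\to\infty$.
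- **(A6)** In regime $j$, $\varepsilon=\varepsilon^*1\{X^\top\beta_j^*\le U_j^*\}$. Here $\varepsilon^*$ is independent of $(X,Z)$ with upper endpoint $U_0$, and $t_j:=U_j^*+U_0<U_j$.
- **(A7)** For some constant $\mu<\lambda_{\min}(\Gamma)$, the function $p_n(u)+\mu u^2/2$ is convex on $[0,\infty)$.

We have fixed three readings. Independence of the error from $X$ and $Z$ is joint, as LJ use it. Condition (A7) is the one they spell out for the SCAD and MCP penalties; the maximum of $p_n''$ in their display should be a minimum. Finally, we take $a_j$ to be the only solution of $F_Z(z)=\tau_j$, since otherwise it is not identifiable.

The two additional conditions are these.

- **(A8)** In regime $j$, $P(T>t_j\mid Z)\ge c$. There is an integrable $V$ such that $P(\omega\|X\|^2>x\mid Z)\le P(V>x)$ for all $x$.
- **(A9)** $m\ge\ell^3$ for large $n$, and $m\lambda_n/\sqrt\ell\to\infty$.

Since $E\,\omega\|X\|^2=E\|X\|^2$, condition (A8) is a version of $t_j<U_j$ and $E\|X\|^2<\infty$ that is uniform in $Z$. It is automatic when the law of $(X,T)$ given $Z$ is constant within regimes, and it also allows $Z$ to be a bounded regressor. By (A5), condition (A9) is automatic for $m=\lfloor c\sqrt{n^*}\rfloor$, the value used in LJ's proof.

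Define $k_j$ by $z_{k_j-1}<a_j\le z_{k_j}$. The support property in LJ's Theorem 3.2 is
$$\hat{\mathcal A}\setminus\{1\}\subseteq\bigcup_{j=1}^s\{k_j,k_j+1\},\qquad \hat{\mathcal A}\cap\{k_j,k_j+1\}\ne\emptyset\ \text{ for each }j.\tag{3.1}$$

**Theorem 1.** *Assume (A1)–(A6), (A8), (A9) and that $\Gamma$ is positive definite. Eventually, the least squares fit on the groups $\{1,k_1,\dots,k_s\}$, extended by zero, is a local minimizer of (2.2) and satisfies (3.1).*

**Theorem 2.** *Assume (A1)–(A8). Eventually, the following hold for every $\hat\theta$ satisfying (3.1):*

1. *$\hat s=s$;*
2. *$|F_Z(\hat a_j)-\tau_j|\le K/\sqrt n$ for each $j$, so that $\hat a_j\to a_j$ almost surely;*
3. *$\hat\theta^o$ is the unique minimizer of $M$, and $\|\hat\theta^o-\theta^*\|=O(\sqrt{\ell/n})$.*

These correspond to LJ's Theorems 3.2 and 3.3, with rates added. Condition (A7) implies that $\Gamma$ is positive definite. LJ's lower bounds on the nonzero coefficients hold for large $n$ because $\lambda_n\to0$.

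## 4. Examples

We show that the first-stage estimator can fail to exist if either (A8) or (A9) is dropped. Take $s=0$, $\beta_1^*=(1,0)^\top$, $\lambda_n=n^{-1/3}$ and the MCP penalty with $\gamma=2.4$. Let $Z$, $\varepsilon^*$ and $C$ be uniform on $(-1,1)$, $(-3,-2)\cup(2,3)$ and $(1,2)\cup(9,10)$ respectively, and let $U_1^*=1/2$.

For an even function $\pi=\pi(z)\in(0,1/4]$, put $b=\operatorname{sign}(z)\pi^{-1/2}$. Given $Z=z$, let $X$ have the following law.

| $X^\top$ | $(0,b)$ | $(-3,0)$ | $(\mathrm{Unif}(4,5),0)$ | $(\mathrm{Unif}(\frac12,1),0)$ |
|---|---|---|---|---|
| Probability | $\pi$ | $\frac12-\pi$ | $\frac\pi2$ | $\frac{1-\pi}2$ |

Then $P(\varepsilon\ne0\mid Z)=1/2$, $t_1=3.5<U_1=5$ and $\lambda_{\min}(\Gamma)=1$. Conditions (A1)–(A7) hold for both choices of $m$ below.

Where $b$ is constant, the segments counted from the right are i.i.d. Only subjects with $T>2$ can be censored. If a segment has $N$ censored subjects and $N'$ events with $T>2$, these events have weight $1+N/N'$, and the other events have weight 1. With $\kappa=\pi/(2-\pi)$, we have $EN=m\kappa$, and $N'$ is binomial$(m,\kappa)$ and independent of $N$.

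Let $Q=\sum W_iX_{i2}\varepsilon_i$ over the segment. The unweighted sum has mean zero by Wald's identity, and $E(X_2\varepsilon\mid T>2)=5b/4$. Hence
$$EQ=-\tfrac54b\,E(N1\{N'=0\})=-\tfrac54\,b\,m\kappa(1-\kappa)^m.$$
Also $EQ^2=O(m+m^2\pi)$, because $|Q|$ is at most $3|b|$ times the number of subjects of the first and third types.

Suppose (2.2) has a local minimizer with $\hat\theta_k=0$ for all $k\ge2$. Since $X_{i1}X_{i2}=0$, the first-order conditions give
$$\Big|\sum Q-\hat\theta_{1,2}\sum W_iX_{i2}^2\Big|\le2n\lambda_n=2n^{2/3}$$
over every run of consecutive segments. This is impossible if $\sum Q<-2n^{2/3}$ on one run and $\sum Q>2n^{2/3}$ on another.

**Example 1.** Let $\pi=1/4$ and $m=\lfloor\log\log n\rfloor$, so that (A8) holds. On the two sides of zero, runs of $\lfloor cn/m\rfloor$ segments have sums with means $\pm n^{1-o(1)}$ and variance $O(nm)$.

**Example 2.** Let $\pi=4^{-r}$ on $1/(r+1)<|z|\le1/r$ for $r=1,2,\dots$, and let $m=\lfloor\sqrt n\rfloor$, so that (A9) holds. Take $n=16^r$. In the two halves of the $r$th region, runs of $\lfloor c\sqrt n/r^2\rfloor$ segments have sums with means of order $\pm n^{3/4}/r^2$ and variance $O(n)$.

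In both examples, for small $c$, the runs fit in their regions with probability tending to one. By Chebyshev's inequality, the probability that a local minimizer satisfying (3.1) exists tends to zero along the stated sample sizes.

## 5. Discussion

Consistency and the oracle property come from the splitting stage alone. The least squares refinement would matter for a rate faster than that of Theorem 2, which we do not study. Although (A8) and (A9) cannot be deleted, we do not claim that they are the weakest conditions possible.

## Appendix A. Representation of the weights

Assume there are no ties. Let $u\le t$ and $R_I(t)\ge1$. The factors of $\Pi_I(t)/\Pi_I(u)$ are $k/(k-1)$ for distinct $k$ with $R_I(t)<k\le R_I(u)$. Therefore
$$\Pi_I(t)/\Pi_I(u)\le R_I(u)/R_I(t),\qquad \Pi_I(t)\le\sharp I/R_I(t).\tag{W1}$$

Adding a subject to $I$ creates at most one new factor in $\Pi_I(t)$, of size at most $1+1/R_I(t)$. It also multiplies some old factors $k/(k-1)$ by $1-k^{-2}$. Since $\prod_{k>R}(1-k^{-2})=R/(R+1)$,
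$$|\log\Pi_{I'}(t)-\log\Pi_I(t)|\le\sharp(I'\setminus I)/R_I(t)\qquad\text{for }I\subseteq I'.\tag{W2}$$

We also use the redistribution algorithm of Efron (1967); see Satten and Datta (2001) and Strawderman and Baer (2023) for the inverse probability form of the weights. Each subject starts with mass 1, and a censored subject shares its mass equally among those still at risk. Thus $h$ passes to $i$ the amount
$$f^I_{hi}=1\{h,i\in I,\ \delta_h=0,\ Y_h<Y_i\}\,\frac{\Pi_I(Y_h)}{R_I(Y_h)-1}.$$
The final mass of $i$ is $W_i^I$, except possibly for the subject with the largest $Y$. So for numbers $\eta_i$ vanishing at that subject,
$$\sum_{i\in I}(W_i^I-1)\eta_i=\sum_{h,i}f_{hi}^I(\eta_i-\eta_h).\tag{W3}$$

## Appendix B. Proof of Theorems 1–2

We use the strong law, the Borel–Cantelli lemma, optional stopping, and the inequalities of Chebyshev, Hoeffding and Bernstein. We also use Ville's inequality: a nonnegative local martingale started at 1 ever reaches $x$ with probability at most $1/x$.

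By (A2) and (A3), $T$ has no atoms, $g(T)>0$, and $g$ is continuous below $\max_jU_j$. The law of $C$ from that point on does not affect the data, so we may take $g$ continuous. There are then no ties.

Put $\xi_i=X_i\varepsilon_i$. We have $E(\omega\mid X,Z,T)=1$, and (A6) and (A8) give, in regime $j$,
$$E(\xi\mid Z)=0,\quad E(\|\xi\|^2\mid Z)\le K,\quad P(Y>t_j\mid Z)\ge c,\quad P(\delta=1\mid Z)\ge c.\tag{B.1}$$
For the last bound, note that $E(T^2\mid Z)\le K$ and that $g(\min(t,U_j))>0$ for every finite $t$. Moreover, $\xi\ne0$ implies $T\le t_j$, and hence $\omega\le K$.

### B.1. The weights

**Lemma 1.** *Eventually, for every interval $I$ and every $i\in I$:*

- *(a) $|W_i^I-\omega_i|\le K\omega_i\sqrt{\ell/R_I(Y_i)}$ if $R_I(Y_i)\ge20\ell$;*
- *(b) $W_i^I\le K\ell\,\omega_i$;*
- *(c) $W_i^I\le K\sqrt\ell\,\omega_i$ if $I$ covers a threshold.*

The proof uses the stochastic exponential of the Nelson–Aalen martingale (Andersen et al., 1993). De Roos and Jacobs (2026) combine such exponentials with Ville's inequality for testing. The count in (c) is of a kind familiar from Clarkson and Shor (1989).

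*Proof.* Put $\rho_I=g\Pi_I$ and $\Lambda=-\log g$, so that $W_i^I=\omega_i\rho_I(Y_i)$. Condition on all $(X_i,Z_i,T_i)$, and reveal the censoring times in increasing order. The censorings in a fixed set $I$ have compensator $\int R_I\,d\Lambda$. For $|r|\le k/2$, the process
$$g(t)^r\prod_{\text{censorings }u\le t}\{1+r/R_I(u)\},$$
stopped at the $k$th largest $Y$ in $I$, is therefore a nonnegative local martingale started at 1.

Let $\hat\Lambda(t)$ be the sum of $1/R_I(u)$ over censorings $u<t$. If $R_I(t)\ge k$, these values of $R_I(u)$ are distinct integers above $k$. Hence $0\le\log\Pi_I(t)-\hat\Lambda(t)\le1/k$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the logarithm of the martingale just before $t$ is at least $r(\hat\Lambda-\Lambda)(t)-r^2/k$. Ville's inequality with $r=\pm kx/2$ gives, for $0<x\le1$,
$$P\{|\log\rho_I(t)|>x+1/k\text{ for some }t\text{ with }R_I(t)\ge k\}\le2e^{-kx^2/4}.\tag{B.2}$$
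Take $x=\sqrt{20\ell/k}$ and sum over $20\ell\le k\le n$ and the at most $n^2$ intervals. The total is at most $2n^{-2}$, which proves (a).

Let $N$ be the power of two with $N/2<n\le N$, and put $L=\lceil20\log N\rceil$. Let $u$ be the first censoring in $I$ with $R_I(u)\le L$. Since $\rho_I$ increases only at censorings, the bound just proved gives $\rho_I\le e^2$ up to time $u$, and throughout if there is no such $u$. Now (W1) gives (b).

For (c), fix a threshold $a_j$. Let $\mathcal R(t)$ be the family of nonempty sets of size at most $L$ of the form
$$\{i\le n':Y_i\ge t,\ Z_i\in J\},\qquad n'\le N,\quad J\text{ an interval containing }a_j.$$
Such a set is determined by its largest index $i$ and its numbers of members on the two sides of $a_j$. Among the subjects at risk with index at most $i$, subject $i$ must be one of the $L$ nearest to $a_j$ on its side. By symmetry, the $r$th subject at risk on a given side has this property with unconditional probability at most $L/r$. Summing over $r$, or simply counting the subjects at risk, gives
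$$E\,\sharp\mathcal R(t)\le KL^2\min\{L^2,Ne^{-\Lambda(t)}\}.$$

Consider pairs $(u,A)$ with $A\in\mathcal R(u)$ and a member of $A$ censored at $u$. Their expected number is at most $L\int E\,\sharp\mathcal R\,d\Lambda=O(L^6)$. Put $k=\lceil\sqrt L\rceil$, and call a pair *bad* if $\rho_A(t)>e^2\rho_A(u+)$ for some $t>u$ with $R_A(t)\ge k$. By (B.2) restarted at $u$, a pair is bad with conditional probability at most $2e^{-k/4}$.

As $L^6e^{-k/4}$ is summable over powers of two $N$, eventually no pair is bad. Apply this to the time $u$ in the proof of (b) and the risk set of $I$ at $u$. The factor at $u$ is at most 2, so $\rho_I\le2e^4$ while $R_I\ge k$. By (W1), $\rho_I\le2e^4k$ afterwards. ∎

### B.2. The scores

Put $v_i=1+\omega_i\|X_i\|^2+\omega_i\|\xi_i\|$ and
$$\mathcal N=\{i\le n:|F_Z(Z_i)-\tau_j|\le K_0/\sqrt n\text{ for some }j\}.$$

**Lemma 2.** *If $K_0$ is large enough, then eventually $|F_Z(z_k)-\tau_j|\le K_0/\sqrt n$ for $k_j-2\le k\le k_j+1$, and $\sum_{i\in\mathcal N}v_i\le K\sqrt n$.*

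*Proof.* On each side of $\tau_j$, the number of events with $F_Z(Z_i)$ within $K_0/\sqrt n$ of $\tau_j$ is binomial with mean at least $cK_0\sqrt n$. By Bernstein's inequality and (A4), it eventually exceeds $2m$. This gives the first claim.

For the second we truncate along a geometric sequence, as in Etemadi (1981). By (A8) and (B.1), the laws of $v_i$ given $Z_i$ are stochastically dominated by one integrable $V'$. For $N/2<n\le N$, enlarge $\mathcal N$ by using $N$ subjects and radius $2K_0/\sqrt N$. Truncate $v_i$ at $\sqrt N$ and apply Chebyshev's inequality. The enlarged sum exceeds $K\sqrt N$ with probability at most $KN^{-1/2}E\min(V'^2,N)$. Over powers of two $N$, these bounds sum to at most $K\,EV'$. ∎

**Lemma 3.** *Almost surely:*

- *(a) uniformly over intervals, $\sum\omega_i\xi_i=O(\sqrt{n\ell})$;*
- *(b) under (A9), uniformly over runs of consecutive segments inside one regime, $\sum(W_i-\omega_i)\xi_i=O(\sqrt{n\ell}+n/m)$.*

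The interchange in (b) is an exchangeable-pair argument in the spirit of Stein (1986).

*Proof.* We treat one coordinate of $\xi_i$. By the strong law, $\sum_{i\le n}\xi_i^2=O(n)$.

(a) The terms with $|\xi_i|>\sqrt{n/\ell}$ contribute at most $K\sqrt{\ell/n}\sum\xi_i^2=O(\sqrt{n\ell})$. Their conditional means obey the same bound. Center the remaining terms and apply Bernstein's inequality given the $Z_i$. For large $K$, an interval sum exceeds $K\sqrt{n\ell}$ in absolute value with probability at most $n^{-4}$.

(b) Fix regime $j$. By Hoeffding's inequality, eventually $R_I(t_j)\ge c\,\sharp I$ for all intervals in the regime with $\sharp I\ge\ell^3$. Lemma 1(a) then gives
$$|(W_i^I-\omega_i)\xi_i|\le K\sqrt{\ell/\sharp I}\,|\xi_i|.$$
So segment 1 contributes $O(\sqrt{n\ell})$, by Cauchy–Schwarz. The terms with $|\xi_i|>m/\ell$ contribute at most $K(\ell/m)^{3/2}\sum\xi_i^2=O(n/m)$. We may therefore omit segment 1 and replace $\xi_i$ by $\eta_i=\xi_i1\{|\xi_i|\le m/\ell\}$.

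Fix values for $m$ and for the number of events in segment 1. There are $O(n)$ choices, and we take a union bound over them at the end. Condition on the $Z_i$ and reveal the subjects in increasing order of $Z$, so that segments end at stopping times. Continue the regime indefinitely with independent copies of its last subject. This does not alter the segments inside it.

Condition on the past at the start of a segment, and number the following subjects $1,2,\dots$. Let $B$ and $B'$ be the shortest initial strings containing $m$ and $m+1$ events, so that $B$ is the segment. Put
$$D=\sum_{i\in B}(W_i^B-\omega_i)\eta_i,\qquad \mathcal E=\Big\{\sharp B'\le Km,\ \ R_{\{1,\dots,m\}}(t_j)\ge cm,\ \ \sum_{i\in B'}|\eta_i|\le Km\Big\}.$$
By (B.1) and Bernstein's inequality, $P(\mathcal E^c)\le n^{-10}$ for suitable constants and large $n$. We claim that
$$P(|D|1_{\mathcal E}>x\sqrt m)\le Ke^{-cx^2}\quad(x>0),\qquad |E(D1_{\mathcal E})|\le K.\tag{B.3}$$

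*The tail.* Let $B_0$ be the shortest initial string whose expected number of events is at least $m$. It is nonrandom, and $m\le\sharp B_0\le Km$. On $\mathcal E$, (W1) gives $\Pi_B(t_j)\le K$, so $|D|\le Km$. With (W2) it also gives
$$|D|\le Km\sup_{t\le t_j}|\log\rho_{B_0}(t)|+K\,|\sharp B-\sharp B_0|.$$
We need only consider $x\le K\sqrt m$. The first term then has the required tail by (B.2). So does the second, by Hoeffding's inequality for the number of events in an initial string.

*The mean.* Let $B_{hi}$ be the shortest initial string containing $m$ events other than $h$ and $i$. It does not depend on $C_h$ or $C_i$. Interchanging $C_h$ and $C_i$ preserves the joint law and all the $\eta$'s. It turns $f_{hi}^{B_{hi}}$ into $f_{ih}^{B_{hi}}$, because nothing changes before time $\min(C_h,C_i)$. The expectations therefore cancel in pairs:
$$E\sum_{h,i}f_{hi}^{B_{hi}}(\eta_i-\eta_h)=0.\tag{B.4}$$
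A nonzero term has $\delta_h=0$, and then $B_{hi}$ is either $B$ or $B'$. The sum of absolute values in (B.4), like $|D|$ and $|\sum_B(W_i^B-1)\eta_i|$, is thus at most $Km(\sharp B')^3$. This bound has second moment $O(m^8)$. So the rearrangement is justified, and by Cauchy–Schwarz $\mathcal E^c$ contributes $o(1)$ to each of these expectations.

On $\mathcal E$, by (W3), the sum in (B.4) differs from $\sum_B(W_i^B-1)\eta_i$ by at most
$$\sum_{h,i}|f^{B'}_{hi}-f_{hi}^B|\,(|\eta_h|+|\eta_i|)\le K\sum_{i\in B'\setminus B}(1+|\eta_i|).\tag{B.5}$$
To see the inequality, note that only terms with $Y_h\le t_j$ occur. For these, (W1) bounds each transfer by $K/m$. When $h,i\in B$, (W2) bounds the difference of the transfers by $K\,\sharp(B'\setminus B)/m^2$.

The string $B'\setminus B$ is the wait for one more event, so by (B.1) the right side of (B.5) has mean at most $K$. Finally, $E\sum_B(\omega_i-1)\eta_i=0$ by optional stopping. This proves (B.3).

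By (B.3), the centered variables $D1_{\mathcal E}$ of successive segments are martingale differences with conditional moment generating functions at most $e^{Kmu^2}$. A run has at most $n/m$ segments. For large $K$, its sum therefore exceeds $K(\sqrt{n\ell}+n/m)$ in absolute value with probability at most $n^{-10}$. A union bound over the runs, the events $\mathcal E^c$ and the $O(n)$ choices completes the proof. ∎

### B.3. Optimality

The next lemma is the usual oracle verification for concave penalties (Fan and Li, 2001; Zhang, 2010), which LJ also use. Consider
$$\frac1{2n}\|\tilde y-\tilde X\theta\|^2+\sum_kp_n(\|\theta_k\|),$$
with the columns of $\tilde X$ divided into groups $\tilde X_k$. Let $S$ be a set of boundedly many groups, including any left unpenalized. Let $\theta^0$ vanish outside $S$, with $\|\theta^0_k\|\ge c$ for penalized $k\in S$. Put $e=\tilde y-\tilde X\theta^0$ and $\Delta=\max_k\|\tilde X_k^\top e\|$.

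**Lemma 4.** *Suppose that*
$$\lambda_{\min}(\tilde X_S^\top\tilde X_S)\ge cn,\qquad\max_k\|\tilde X_k\|^2=O(n\ell),\qquad\Delta=o(n\lambda_n/\sqrt\ell).$$
*Then for large $n$ the least squares fit $\hat\theta$ on $S$ is a local minimizer, and $\|\hat\theta-\theta^0\|=O(\Delta/n)$.*

*Proof.* The error bound follows from $\hat\theta_S-\theta_S^0=(\tilde X_S^\top\tilde X_S)^{-1}\tilde X_S^\top e$. It shows that the penalties on $S$ are constant near $\hat\theta$.

Let $H$ be the projection onto the span of $\tilde X_S$. Then $\|He\|\le K\Delta/\sqrt n$, so
$$\|\tilde X_k^\top(\tilde y-\tilde X\hat\theta)\|=\|\tilde X_k^\top(e-He)\|\le K\sqrt\ell\,\Delta\le n\lambda_n/2.$$
The left side is zero for $k\in S$. A small step $u$ from $\hat\theta$ thus changes the criterion by at least
$$\sum_{k\notin S}\{p_n(\|u_k\|)-\lambda_n\|u_k\|/2\}\ge0.\qquad∎$$

In both stages the second hypothesis follows from Lemma 1(b) and the strong law:
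$$\|\tilde X_k\|^2\le\sum W_i\|X_i\|^2\le K\ell\sum\omega_i\|X_i\|^2=O(n\ell).$$

### B.4. Proof of Theorem 1

Take $S=\{1,k_1,\dots,k_s\}$, $\theta_1^0=\beta_1^*$ and $\theta^0_{k_j}=d_j^*$. By Lemma 2, the segments $k_j$ lie in $\mathcal N$. For $i\notin\mathcal N$, row $i$ of $\tilde X_S$ is $\sqrt{W_i}\,\mathbb X_i^\top$. Since $W_i\ge\delta_i$, the strong law and Lemma 2 give
$$\frac1n\tilde X_S^\top\tilde X_S\succeq\frac1n\sum_{i\notin\mathcal N}\delta_i\mathbb X_i\mathbb X_i^\top\to E\{g(T)\mathbb X\mathbb X^\top\}.$$
The limit is positive definite because $\Gamma$ is and $g(T)>0$.

The score $\tilde X_k^\top e$ is a sum over the segments from $k$ onward. The segments $k_j$ contribute at most $K\sqrt\ell\sum_{\mathcal N}v_i=O(\sqrt{n\ell})$, by Lemmas 1(c) and 2. The others form at most $s+1$ runs, each inside one regime, on which the summand is $W_i\xi_i$. By Lemma 3, (A5) and (A9),
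$$\Delta=O(\sqrt{n\ell}+n/m)=o(n\lambda_n/\sqrt\ell).$$
Lemma 4 gives the local minimizer. It satisfies (3.1) because $\hat\theta_{k_j}\to d_j^*\ne0$. ∎

### B.5. Proof of Theorem 2

Each regime eventually has at least $cn$ events, while $m=O(\sqrt n)$. So $k_1\ge3$ and $k_{j+1}\ge k_j+3$. By (3.1), each pair $\{k_j,k_j+1\}$ then supplies exactly one index $\hat k_j$, which proves part 1.

It follows that $z_{k_j-2}<\hat a_j\le z_{k_j+1}$. Lemma 2 now proves part 2.

For part 3, fix $u_j\in[t_j,U_j)$, and let $\chi_i$ indicate that $T_i\le u_j$, where $j$ is the regime of $i$. By (A7), we can take the $u_j$ so large that $\lambda_{\min}(E\,\chi\mathbb X\mathbb X^\top)>\mu$.

Call $i\in\hat I_j$ *correct* if it belongs to regime $j$. The correct subjects form $s+1$ intervals, and all other subjects lie in $\mathcal N$. As $\sharp\mathcal N=O(\sqrt n)$, eventually $R_{\hat I_j}(u_j)\ge cn$. Lemma 1(a) therefore gives
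$$|W_i-\omega_i|\le K\omega_i\sqrt{\ell/n}\qquad\text{for all correct }i\text{ with }\chi_i=1.\tag{B.6}$$
Consequently
$$\frac1n\tilde X^\top\tilde X\succeq\frac{1-o(1)}n\sum_{i\notin\mathcal N}\omega_i\chi_i\mathbb X_i\mathbb X_i^\top\to E\,\chi\mathbb X\mathbb X^\top,$$
and by (A7) the function $M$ is eventually strictly convex.

Apply Lemma 4 with single coordinates as groups, $\theta^0=\theta^*$, and $S$ the support of $\theta^*$. Since $\xi_i\ne0$ implies $\chi_i=1$, the correct subjects contribute to any score at most
$$O(\sqrt{n\ell})+K\sqrt{\ell/n}\sum\|\xi_i\|=O(\sqrt{n\ell}),$$
by Lemma 3(a) and (B.6). An interval $\hat I_j$ containing an incorrect subject covers a threshold. So the incorrect subjects contribute at most $K\sqrt\ell\sum_{\mathcal N}v_i=O(\sqrt{n\ell})$, by Lemmas 1(c) and 2.

Thus $\Delta=O(\sqrt{n\ell})=o(n\lambda_n/\sqrt\ell)$. By Lemma 4, $\hat\theta^o$ is a local minimizer of $M$ within $O(\sqrt{\ell/n})$ of $\theta^*$. By strict convexity it is the unique minimizer. ∎
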